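\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\cJ}{\mathcal{J}}

\title{Calibrating the Empirical Distance:\\ Half the Data, and No Less}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal closeness tester of Diakonikolas, Gouleakis, Kane, Peebles, and Price~\cite{DGKPP21}, revisited by Canonne and Sun~\cite{CS22}, computes the distance between two samples of size $n$. It then draws $n$ more points from each distribution to learn how large that distance ought to be. We ask whether $\gamma n$ more points would do, for some $\gamma<1$, if each side's data were used in the best possible way. They would not: on a domain of size $k$, the sample complexity rises from $k^{2/3}$ to
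\[
 \Theta\bigl(k^{4/(5+\gamma)}\big/(\log k)^{(7-\gamma)/(5+\gamma)}\bigr),
\]
which is $k^{4/5}/\log^{7/5}k$ when there is no second sample. We determine the dependence on the domain size, the distance, and the error probability up to constant factors. The threshold $\gamma=1$ can be read off from Zolotarev's identity.
\end{abstract}

A \emph{closeness tester} receives independent samples from unknown distributions $p,q$ on $[k]$. It must accept if $p=q$ and reject if $\dtv(p,q)>\eps$, erring with probability at most $\delta$. Throughout, $k\ge2$, $\delta\le1/3$, and $r:=\lfloor\log(1/\delta)\rfloor\ge1$.

The first statistic one thinks of is the plug-in distance $\|X-Y\|_1$ between the histograms of $n$ samples from each distribution. Its expectation when $p=q$, which we call the \emph{baseline} $B_n(p)$, depends on the unknown $p$. (In uniformity testing the analogous quantity is known, and the plug-in distance gives an optimal tester~\cite{DGPP18}.) The remedy in~\cite{DGKPP21} is to draw second samples $X',Y'$, again of size $n$, and use
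\[
 Z:=\frac1n\bigl(\|X-Y\|_1+\|X'-Y'\|_1-\|X-X'\|_1-\|Y-Y'\|_1\bigr).
\]

\begin{theorem}[\cite{DGKPP21}; see \cite{CS22} for a Fourier proof of (a)]\label{thm:known}
Let
\[
 G:=n\min\bigl(\eps,\ \eps^2n/k,\ \eps^2\sqrt{n/k}\bigr).
\]
There is an absolute constant $c_0>0$ such that:
\begin{enumerate}
\item[(a)] $n\E Z=2\E\|X-Y\|_1-B_n(p)-B_n(q)$ is zero if $p=q$, and at least $c_0G-O(\sqrt n)$ if $\dtv(p,q)>\eps$;
\item[(b)] if $\eps\le c_0$ and $G\le c_0\sqrt{nr}$, no tester succeeds with $2n$ samples from each distribution.
\end{enumerate}
\end{theorem}

As $nZ$ fluctuates by $O(\sqrt{nr})$, thresholding $Z$ is optimal. For constant $\eps$ and $\delta$ it takes $\Theta(k^{2/3})$ samples, as in~\cite{CDVV14}. Nothing changes if $\|X'-Y'\|_1$ is replaced by another copy of $\|X-Y\|_1$. The tester then compares the two sides exactly once, and half of the data serves only to measure the baselines. Does calibration need so much? One might hope to get by with a smaller second sample, or with none, by resampling the first or by a Good--Turing type of correction. The following definition covers all such attempts.

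\begin{definition}
Fix $\gamma\ge0$, and consider those $n$ for which $\gamma n$ is an integer. Let $X,X'$ be histograms of $n$ and $\gamma n$ samples from $p$, and $Y,Y'$ the same for $q$, all independent. The \emph{profile} $\Phi$ is the unlabeled multiset $\{(X_i,X'_i)\}_{i\in[k]}$, and $\Psi$ is the unlabeled multiset $\{(Y_i,Y'_i)\}_{i\in[k]}$. A \emph{$\gamma$-calibrated tester} is any randomized function of $(\|X-Y\|_1,\Phi,\Psi)$.
\end{definition}

For $\gamma=0$, this is what an ecologist learns from the Bray--Curtis dissimilarity of two samples and their two rank--abundance curves. The restriction is that the two sides are matched up only through one plug-in distance. It excludes, for instance, a permutation test on the pooled labeled data.

\paragraph{Our contribution.} By the above, $1$-calibrated testers are as good as arbitrary ones. We determine what is lost for every $\gamma<1$.

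\begin{theorem}\label{thm:main}
Fix $\gamma\in[0,1)$, let $\theta:=(1+\gamma)/4$, and set
\[
 K:=\max\Bigl\{3,\ \min\Bigl(\frac kr,\frac{n/r}{\log(3+n/r)}\Bigr)\Bigr\},\qquad
 \rho(K):=\frac{K^{1-\theta}}{\log K},\qquad
 R:=\sqrt{nr}+r\rho(K).
\]
There are $c,C>0$, depending only on $\gamma$, such that a $\gamma$-calibrated tester with error probability $\delta$ exists if $G\ge CR$, and none exists if $G\le cR$ and $\eps\le c$.
\end{theorem}

Solving $G\asymp R$ for constant $\delta$ and small constant $\eps$ gives the formula in the abstract. The exponent $4/(5+\gamma)$ exceeds $2/3$ for every $\gamma<1$. Thus the even split in $Z$ sits exactly at a threshold: computing the distance on $51\%$ of the data costs a power of $k$, however it is calibrated. Up to powers of $\log k$, the sample complexity for general parameters is
\[
 \min\biggl(\frac{k^{4/(5+\gamma)}\,r^{(1+\gamma)/(5+\gamma)}}{\eps^{8/(5+\gamma)}},\
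 \frac{k^{(5-\gamma)/6}\,r^{(1+\gamma)/6}}{\eps^{4/3}}\biggr)+\frac{\sqrt{kr}+r}{\eps^2}.
\]
Both terms in the minimum become the usual $k^{2/3}r^{1/3}/\eps^{4/3}$ at $\gamma=1$.

The theorem also settles a question in which the procedure is unrestricted. From one sample of size $n$, the expected total variation distance between two such samples can be estimated to within $\Theta(n^{-1/4}\log^{-7/4}n)$, and no better (Corollary~\ref{cor:replicate}).

We know of no earlier work on either question. The closest in technique concerns unseen species. Good and Toulmin~\cite{GT56} extrapolate the number of distinct elements to twice the sample size, Orlitsky, Suresh, and Wu~\cite{OSW16} go further by smoothing, and Polyanskiy and Wu~\cite{PW19} find the optimal error beyond that point up to logarithmic factors. Once the baseline is expressed through species counts, their exponent predicts ours. The use of Bessel functions, Laguerre polynomials, and analytic functions that are small on a disc also comes from this line of work. Poisson models for profiles are standard in lower bounds~\cite{Val11}, and computing in a convolution algebra goes back to Le~Cam~\cite{LC60}. What we add is the link to $Z$, the exact logarithmic factors, and a lower bound that handles the distance jointly with two dependent profiles.

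\paragraph{Organization.} Section~\ref{sec:outline} explains where the threshold comes from, and Section~\ref{sec:prelim} collects standard facts. We estimate the baseline in Section~\ref{sec:upper} and build the hard instances in Section~\ref{sec:lower}. Section~\ref{sec:finish} derives Theorem~\ref{thm:main}, and Section~\ref{sec:bonus} gives the consequence for estimation.

\section{Overview and intuition}\label{sec:outline}

Let $\mathcal D_p(t):=\sum_i(1-e^{-tp_i})$ be the expected number of distinct elements among $\Poi(t)$ samples. For integer-valued variables, the integral in Zolotarev's identity can be folded onto one period. Doing so gives
\[
 B_n(p)=\frac1\pi\int_0^\infty \mathcal D_p\Bigl(\frac{4n}{1+x^2}\Bigr)\,dx+O(\sqrt n).
\]
The baseline at sample size $n$ therefore depends on species counts up to sample size $4n$. Each side holds $m:=(1+\gamma)n$ samples, and Good--Toulmin extrapolation has error $O(\sqrt m)$ up to size $2m$. This reaches $4n$ precisely when $\gamma\ge1$. For $\gamma<1$ the best possible error is polynomially larger, and $R$ replaces $\sqrt{nr}$ as the noise that the gap $G$ has to overcome.

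Hardness of estimating the baseline does not by itself give hardness of testing. The tester need not estimate anything, and it could exploit the dependence among the three things it sees. We therefore study two changes to a random instance with $p=q$. The first makes $p$ and $q$ far apart while keeping the law of each. The second keeps $p=q$ and alters the baseline, while barely affecting the law of each profile. We show that, to the tester, each change looks like a mere shift of the plug-in distance. We then make both changes at once, in proportions for which the shifts cancel.

\section{Notation and standard facts}\label{sec:prelim}

From now on $\gamma\in[0,1)$ is fixed, so $\theta\in[1/4,1/2)$. Constants in $O(\cdot)$, $\lesssim$, and $\asymp$ may depend on $\gamma$ only, and logarithms are natural. We write $P_\lambda(j):=e^{-\lambda}\lambda^j/j!$.

\begin{fact}\label{fact:poisson}
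The sequence $P_j(j)\asymp(j+1)^{-1/2}$ is decreasing, and $P_\lambda(j)\ge P_j(j)\,e^{-(j-\lambda)^2/\lambda}$. Also, $\max_jP_\lambda(j)\lesssim(1+\lambda)^{-1/2}$.
\end{fact}

\begin{fact}[Zolotarev's identity; see \cite{CS22}]\label{fact:zolotarev}
For an integrable real random variable $W$,
$\E|W|=\frac2\pi\int_0^\infty(1-\Re\,\E e^{itW})\,t^{-2}\,dt$.
\end{fact}

Let $J_i$ be the Bessel functions and $L_j$ the Laguerre polynomials. Put $\cJ_\lambda(t):=J_0(2\sqrt{\lambda t})$ and $\ell_j(t):=e^{-t/2}L_j(t)$.

\begin{fact}[{see \cite[Chapters 1, 5, 7]{Sze75}}]\label{fact:special}
For $\lambda,t>0$:
\begin{enumerate}
\item[(a)] $\int_0^\infty e^{-zt}\cJ_\lambda(t)\,dt=z^{-1}e^{-\lambda/z}$ when $\Re z>0$.
\item[(b)] $|\cJ_\lambda^{(i)}(t)|=(\lambda/t)^{i/2}|J_i(2\sqrt{\lambda t})|\lesssim(\lambda/t)^{i/2}(\lambda t)^{-1/4}$ for $0\le i\le3$.
\item[(c)] $\sum_jP_\lambda(j)L_j(t)=\cJ_\lambda(t)$.
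\item[(d)] $L_j(0)=1$, $|L_j(t)|\le e^{t/2}$, and $L_j'=-\sum_{i<j}L_i$. In particular $|L_j'(t)|\le je^{t/2}$.
\item[(e)] $\int_0^\infty\ell_j^2=1$ and $(t\ell_j')'+(j+\frac12-\frac t4)\ell_j=0$.
\end{enumerate}
\end{fact}

\section{Estimating the baseline}\label{sec:upper}

Consider an element expected to appear $\lambda$ times among all $m$ samples of one side. Under Poisson sampling, it contributes $f(\lambda):=\E|U-U'|$ to the baseline, where $U,U'\sim\Poi(\lambda/(1+\gamma))$ are independent.

\begin{lemma}\label{lem:formula}
With $\kappa(t):=e^{-\theta t}/(2\sqrt{\pi\theta t})$,
\[
 f(\lambda)=\frac1\pi\int_0^\infty\Bigl(1-e^{-\lambda/(\theta(1+x^2))}\Bigr)dx=-\int_0^\infty\kappa(t)\cJ_\lambda'(t)\,dt .
\]
\end{lemma}
\begin{proof}
The characteristic function of $U-U'$ is $e^{-\lambda\sin^2(t/2)/\theta}$. By Fact~\ref{fact:zolotarev} and the identity $\sum_{j\in\mathbb Z}(t+2\pi j)^{-2}=1/(4\sin^2(t/2))$,
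\[
 f(\lambda)=\frac1\pi\int_0^\pi\frac{1-e^{-\lambda\sin^2(t/2)/\theta}}{2\sin^2(t/2)}\,dt .
\]
Substituting $x=\cot(t/2)$ gives the first formula. Fact~\ref{fact:special}(a) and integration by parts give $1-e^{-\lambda/z}=-\int_0^\infty e^{-zt}\cJ'_\lambda(t)\,dt$. Take $z=\theta(1+x^2)$ and integrate over $x$ to get the second.
\end{proof}

By Fact~\ref{fact:special}(c), $L_N'(t)$ is an unbiased estimate of $\cJ_\lambda'(t)$ when $N\sim\Poi(\lambda)$. It can be as large as $e^{t/2}$, whereas $\kappa$ decays only like $e^{-\theta t}$, so we cut the integral off.

\begin{lemma}\label{lem:g}
Let $K\ge3$, $a:=\log K$, and $\rho:=\rho(K)$. There is $g:\mathbb N\to\mathbb R$ such that, for all $\lambda\ge0$ and $j\ge0$,
\[
 \bigl|\E g(\Poi(\lambda))-f(\lambda)\bigr|\lesssim\frac\rho K\min\Bigl(1,\frac\lambda a\Bigr),
 \qquad
 g(j)^2\lesssim j+\frac{\rho^2}K\min\Bigl(1,\frac ja\Bigr).
\]
\end{lemma}
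\begin{proof}
We choose a smooth $\tilde\kappa$ that equals $\kappa$ on $(0,a]$, vanishes on $[a+1,\infty)$, and satisfies, with $\psi:=\kappa-\tilde\kappa$,
\begin{equation}\label{eq:moments}
 \int\psi(t)\,dt=\int(t-a)\psi(t)\,dt=\int\tilde\kappa(t)e^{(t-a)/2}\,dt=0 .
\end{equation}
To do so, first multiply $\kappa$ by a fixed smooth cutoff translated to $[a,a+1]$. The three integrals are then $O(\kappa(a))$, the last because $\theta<1/2$. The functions $1,s,e^{s/2}$ are linearly independent on $(0,1)$, so they have a dual system of three smooth functions compactly supported there. Adding $O(\kappa(a))$ multiples of these, translated by $a$, achieves~\eqref{eq:moments}. It follows that $|\psi|+|\psi'|\lesssim\kappa$. Set
\[
 g(j):=-\int_0^\infty\tilde\kappa(t)L_j'(t)\,dt,\qquad\text{so that } g(0)=0 .
\]

\emph{Bias.} By Lemma~\ref{lem:formula}, the bias is $\int\psi\cJ_\lambda'$. Note that $\kappa(a)a^{-1/2}\asymp\rho/K$. For $\lambda\ge a$, one integration by parts and Fact~\ref{fact:special}(b) bound the bias by $O(\kappa(a)(\lambda a)^{-1/4})=O(\rho/K)$. For $\lambda\le a$, let $\psi_2(t):=\int_t^\infty(s-t)\psi(s)\,ds$. Then $\psi_2''=\psi$, $|\psi_2|+|\psi_2'|\lesssim\kappa$, and $\psi_2$ vanishes on $(0,a]$ by~\eqref{eq:moments}. Hence
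\[
 \Bigl|\int\psi\cJ'_\lambda\Bigr|=\Bigl|\int\psi_2\cJ'''_\lambda\Bigr|\lesssim\kappa(a)a^{-1/2}(\lambda/a)^{5/4}\lesssim\frac\rho K\cdot\frac\lambda a .
\]

\emph{Size.} We use the following bounds, proved at the end of the section.
\begin{claim}\label{claim:laguerre}
We have $t|\ell_j'(t)|\le\sqrt{j+1/2}$ for all $t>0$, and $|\ell_j(t)|\le\sqrt{2/t}$ for $0<t\le2j+1$.
\end{claim}
\begin{description}
\item[Case 1: $1\le j\le a$.] Let $\varphi(t):=\tilde\kappa(t)e^{t/2}$ and $\varphi_1(t):=\int_0^t\varphi$. Both are $O(\kappa(t)e^{t/2})$, and both vanish beyond $a+1$ by~\eqref{eq:moments}. Thus
\[
 g(j)=-\int\varphi\,(\ell_j'+\ell_j/2)=-\int(\varphi-\varphi_1/2)\,\ell_j' .
\]
Use $|\ell_j'|\le j+1/2$ on $(0,1]$, and the claim on $[1,a+1]$. This gives
\[
 |g(j)|\lesssim j+\sqrt j\,\frac{\kappa(a)e^{a/2}}a\lesssim\frac\rho{\sqrt K}\sqrt{j/a},
\]
since $j\le a\sqrt{j/a}$ and $a\lesssim\rho/\sqrt K$.
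\item[Case 2: $j>a$.] Write $g(j)=\int\tilde\kappa'(L_j-1)$. On $(0,1]$ the integrand is $O(t^{-3/2}\min(1,jt))$, which contributes $O(\sqrt j)$. On $[1,a+1]$ it is $O(\kappa(t)e^{t/2}t^{-1/2})$ by the claim, which contributes $O(\rho/\sqrt K)$.\qedhere
\end{description}
\end{proof}

\begin{proposition}\label{prop:estimate}
In the notation of Theorem~\ref{thm:main}, there is a randomized function $\hat B$ of the profile such that, for every $p$, $|\hat B(\Phi)-B_n(p)|=O(R)$ with probability at least $1-\delta/5$.
\end{proposition}
\begin{proof}
We may assume that $n/r$ exceeds a large constant, as otherwise $B_n(p)\le2n=O(R)$. Take $\tilde m=m-O(\sqrt{mr})>0$ such that $N\sim\Poi(\tilde m)$ exceeds $m$ with probability at most $\delta/10$. Choose $N$ of the $m$ samples at random, let $N_i$ be the resulting counts, and output $\hat B:=\sum_ig(N_i)$. This does not require the labels. At the cost of $\delta/10$, we may treat the $N_i$ as independent $\Poi(\tilde mp_i)$ variables.

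Adding or removing one sample changes a distance between histograms by $1$. Hence $\sum_if(\tilde mp_i)=B_n(p)+O(\sqrt{nr})$. By the definition of $K$, either $K\ge k/r$ or $K\log K\gtrsim n/r$, so $\min(k,m/a)\lesssim rK$. Lemma~\ref{lem:g} therefore bounds the total bias by $O(r\rho)$. It also gives
\[
 \sum_ig(N_i)^2\lesssim N+\frac{\rho^2}K\min\Bigl(k,\frac Na\Bigr)\lesssim\Bigl(1+\frac Nm\Bigr)(n+r\rho^2)\le\Bigl(1+\frac Nm\Bigr)\frac{R^2}r .
\]
Let $(N_i')$ be an independent copy of $(N_i)$, and let $s=\pm r/R$. By Jensen's inequality and $\cosh x\le e^{x^2/2}$,
\[
 \E e^{s(\hat B-\E\hat B)}\le\prod_i\E\cosh\bigl(s(g(N_i)-g(N_i'))\bigr)\le\Bigl(\E e^{s^2\sum_ig(N_i)^2}\Bigr)^2=e^{O(r)},
\]
where the last step uses $r\le m$. By Markov's inequality, $|\hat B-\E\hat B|=O(R)$ except with probability $\delta/10$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:laguerre}]
Write $\ell=\ell_j$, $\iota=j+1/2$, and $E(t):=(t\ell')^2+t(\iota-t/4)\ell^2$. Fact~\ref{fact:special}(e) gives $E'=(\iota-t/2)\ell^2\le\iota\ell^2$. As $E(0)=0$, we get $E\le\iota$. This proves the second bound, and the first for $t\le4\iota$. For $t\ge4\iota$ we have $(t\ell\ell')'=t\ell'^2+(t/4-\iota)\ell^2\ge0$, and $t\ell\ell'\to0$ at infinity. So $\ell\ell'\le0$ on this range, and $((t\ell')^2)'=2t(t/4-\iota)\ell\ell'\le0$.
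\end{proof}

\section{Hard instances in the Poissonized setting}\label{sec:lower}

In this section an instance is a finite \emph{list} of pairs $(\lambda_i,\mu_i)$ of nonnegative reals. A \emph{type} is a pair $u=(u_1,u_2)$ of counts, in the first and second sample, and $|u|:=u_1+u_2$. Let
\[
 b(u):=\binom{|u|}{u_1}\frac{\gamma^{u_2}}{(1+\gamma)^{|u|}},\qquad P_\lambda(u):=P_\lambda(|u|)\,b(u).
\]
Under $P_\lambda$, the counts $u_1,u_2$ are independent Poisson variables with means $\lambda/(1+\gamma)$ and $\gamma\lambda/(1+\gamma)$. We only consider types with $b(u)>0$.

Each entry $(\lambda,\mu)$ of the list independently produces a \emph{cell} $(u,v)\sim P_\lambda\otimes P_\mu$. The \emph{summary} records how often each nonzero type occurs as $u$, how often each occurs as $v$, and the \emph{overlap}, which is the sum of $u_1\wedge v_1:=\min(u_1,v_1)$ over all entries.

\begin{proposition}\label{prop:core}
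There are constants $c_1,K_1>0$ with the following property. Suppose that positive reals $n,k,K,\beta$ satisfy
\[
 K_1\le K\le k,\quad K\log K\le n\le\rho(K)^2,\quad\beta\le\tfrac12,\quad
 \beta^2n\min\bigl(n/k,\sqrt{n/k}\bigr)\le c_1\rho(K).
\]
Then there are two random lists, the null and the alternative, such that:
\begin{enumerate}
\item[(i)] both have expected length $O(k)$ and $\E\sum_i(\lambda_i+\mu_i)=O(n)$;
\item[(ii)] the null has $\lambda_i=\mu_i$ for all $i$, and the alternative has $\sum_i|\lambda_i-\mu_i|\ge\beta n$ with probability at least $0.99$;
\item[(iii)] the laws of the two summaries are within total variation distance $0.1$.
\end{enumerate}
\end{proposition}

The proof takes up the rest of the section. Put $a:=\log K$, $\rho:=\rho(K)$, $\lambda_0:=n/k$, and $\lambda_\pm:=(1\pm\beta)\lambda_0$. Since $\lambda_0\le\rho^2/K$ and $\rho\le K^{3/4}$, the hypotheses give, for $c_1\le1/2$,
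\begin{equation}\label{eq:small}
 \frac{k\beta^2\lambda_0^2}{\sqrt{1+\lambda_0}}\le c_1\rho,\qquad
 \zeta:=\frac{k\beta^2\lambda_0^2}K\le c_1\Bigl(\frac\rho K+\frac{\rho^2}{K^{3/2}}\Bigr)\le2c_1,\qquad
 \beta\lambda_0\le\sqrt\zeta\le1 .
\end{equation}

\paragraph{The lists.} On $(0,\infty)$, define a measure $\pi_0$ and a signed measure $\nu=\nu_+-\nu_-$ by
\[
 \pi_0(d\lambda):=a^{-1}(1+\lambda/a)^{-3}\,d\lambda,\qquad
 \nu(d\lambda):=a^{-1/2}e^{-\lambda/a}J_0(2\sqrt{a\lambda})\,d\lambda .
\]
Both $\pi_0$ and $|\nu|$ have mass $O(1)$ and first moment $O(a)$; for $\nu$, use $|J_0(x)|\lesssim x^{-1/2}$. Each list is a Poisson process. Both contain:
\begin{itemize}
\item entries $(\lambda,\lambda)$ with intensity $K\pi_0$, $\Poi(K)$ copies of $(1,1)$, and $\Poi(k)$ copies of $(\lambda_0,\lambda_0)$.
\end{itemize}
For a number $\tau\in[0,1]$ to be chosen, they also contain:
\begin{itemize}
\item (null) $\Poi(k/2)$ copies each of $(\lambda_+,\lambda_+)$ and $(\lambda_-,\lambda_-)$, and entries $(\lambda,\lambda)$ with intensity $\tau K\nu_-$;
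\item (alternative) $\Poi(k/2)$ copies each of $(\lambda_+,\lambda_-)$ and $(\lambda_-,\lambda_+)$, and entries $(\lambda,\lambda)$ with intensity $\tau K\nu_+$.
\end{itemize}
Property (i) holds because $K\le k$ and $Ka\le n$. Property (ii) holds because, in the alternative, $\sum_i|\lambda_i-\mu_i|$ is $2\beta\lambda_0$ times a $\Poi(k)$ variable.

The numbers of entries producing the different cells are independent Poisson variables. Let $I_0$ and $I_1$ be their tables of means under the null and the alternative, and let $I\le I_0,I_1$ be the table of the common part. With $h:=(P_{\lambda_+}-P_{\lambda_-})/2$,
\begin{equation}\label{eq:difference}
 I_1-I_0=\tau w-2k\,h\otimes h,\qquad\text{where } w:=K\int P_\lambda\otimes P_\lambda\,\nu(d\lambda).
\end{equation}

\paragraph{A calculus for summaries.} Summaries lie in a countable free abelian group. We work with finite signed measures on it, multiplied by convolution and normed by $\|\cdot\|_1$. Let $A_u$, $A'_v$, and $S$ be the point masses that add one occurrence of $u$, one occurrence of $v$, and one unit of overlap, with $A_0=A'_0=1$. A cell $\alpha=(u,v)$ acts by
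\[
 T_\alpha=T_{uv}:=A_uA'_vS^{u_1\wedge v_1}.
\]
For a summable table $x$, write
\[
 [x]:=\sum_\alpha x(\alpha)(T_\alpha-1),\qquad
 \ov(x):=\sum_{u,v}x(u,v)(u_1\wedge v_1),\qquad
 |x|_I^2:=\sum_\alpha\frac{x(\alpha)^2}{I(\alpha)} .
\]
The summary of a Poisson table with means $I$ has law $e^{[I]}$. Define the seminorm $\|A\|_I:=\|Ae^{[I]}\|_1$. Clearly $\|AB\|_I\le\|A\|_I\|B\|_1$.

\begin{lemma}\label{lem:calculus}
We have:
\begin{enumerate}
\item[(a)] $\|e^{[I_1]}-e^{[I_0]}\|_1\le\|[I_1-I_0]\|_I$;
\item[(b)] $\|AB\|_I\le\|A\|_{I/2}\|B\|_{I/2}$;
\item[(c)] $\|[x]\|_I\le|x|_I$ and $\|[x]\|_{I/2}\le\sqrt2\,|x|_I$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $I_t:=(1-t)I_0+tI_1$. The derivative of $e^{[I_t]}$ is $[I_1-I_0]e^{[I]}e^{[I_t-I]}$, and the last factor is a probability measure. For (b), write $e^{[I]}=e^{[I/2]}e^{[I/2]}$. For (c), let $(N_\alpha)$ be the Poisson table. The law of the table with one extra point in $\alpha$ has density $N_\alpha/I(\alpha)$ with respect to the original law. So $[x]e^{[I]}$ is the image, under the summary map, of the signed measure with density $\sum_\alpha x(\alpha)(N_\alpha/I(\alpha)-1)$. This density has second moment $|x|_I^2$. The same argument applies to $I/2$.
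\end{proof}

For a point mass $T$, let $\sigma(T):=\|T-1\|_{I/2}$. Then $\sigma(TT')\le\sigma(T)+\sigma(T')$ and $\sigma(T^{-1})=\sigma(T)$, and (c) gives $\sigma(T_\alpha)\le\sqrt{2/I(\alpha)}$. For the type $u=(1,0)$ we have $S=T_{uu}T_{u0}^{-1}T_{0u}^{-1}$. The entries $(1,1)$ give each of these three cells mean $\Omega(K)$, so
\begin{equation}\label{eq:S}
 \sigma(S)\lesssim K^{-1/2}.
\end{equation}
Finally, for each integer $\xi$ there is a Laurent polynomial $R_\xi$ in $S$ with
\begin{equation}\label{eq:taylor}
 S^\xi=1+\xi(S-1)+R_\xi\,(S-1)^2,\qquad\|R_\xi\|_1=\xi(\xi-1)/2\le\xi^2 .
\end{equation}

The next two lemmas say that each term of~\eqref{eq:difference} acts on the summary like a multiple of $S-1$.

\begin{lemma}[Separating $p$ from $q$]\label{lem:light}
The number $\Gamma':=k\ov(h\otimes h)$ satisfies $0\le\Gamma'\lesssim c_1\rho$ and
\[
 \bigl\|k[h\otimes h]-\Gamma'(S-1)\bigr\|_I\lesssim\sqrt{c_1}.
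\]
\end{lemma}
\begin{proof}
We have $\ov(h\otimes h)=\sum_{i\ge1}h(\{u_1\ge i\})^2$. Here $h(\{u_1\ge i\})=\frac12\int P_y(i-1)\,dy$, with $y$ running from $\lambda_-/(1+\gamma)$ to $\lambda_+/(1+\gamma)$. By Minkowski's inequality and Fact~\ref{fact:poisson}, the sum is $O(\beta^2\lambda_0^2/\sqrt{1+\lambda_0})$. The first assertion now follows from~\eqref{eq:small}.

Write $P:=P_{\lambda_0}$. We need two moment bounds:
\begin{equation}\label{eq:hmoments}
 \chi^2:=\sum_u\frac{h(u)^2}{P(u)}=\sinh(\beta^2\lambda_0),\qquad
 H:=\|h\|_1\sum_{u,x}|h(u)|P(x)(u_1-x_1)^2\lesssim\beta^2\lambda_0^2 .
\end{equation}
The first follows from $\sum_uP_\lambda(u)P_\mu(u)/P(u)=e^{(\lambda-\lambda_0)(\mu-\lambda_0)/\lambda_0}$. For the second, $\partial_\lambda P_\lambda(u)=P_\lambda(u)(|u|-\lambda)/\lambda$ gives, for any $\phi\ge0$,
\[
 \sum_u|h(u)|\phi(u)\le2\beta\sup_{\lambda\in[\lambda_-,\lambda_+]}\E_{u\sim P_\lambda}\bigl[\,\bigl||u|-\lambda\bigr|\,\phi(u)\bigr].
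\]
On this interval $\lambda\asymp\lambda_0$ and $|\lambda-\lambda_0|\le1$. By the first four Poisson moments, both factors of $H$ are $O(\beta\lambda_0)$ if $\lambda_0\le1$, and they are $O(\beta\lambda_0^{1/2})$ and $O(\beta\lambda_0^{3/2})$ if $\lambda_0\ge1$. This proves~\eqref{eq:hmoments}.

The idea now is to borrow a cell $(x,y)$ from the common part and exchange partners, which affects only the overlap:
\[
 T_{uv}T_{xy}=T_{uy}T_{xv}S^\xi,\qquad
 \xi:=u_1\wedge v_1+x_1\wedge y_1-u_1\wedge y_1-x_1\wedge v_1 .
\]
Note that $|\xi|\le\min(|u_1-x_1|,|v_1-y_1|)$. Let $W:=[h\otimes h]=\sum h(u)h(v)T_{uv}$ and $\Pi:=1+[P\otimes P]=\sum P(x)P(y)T_{xy}$. As $I\ge kP\otimes P$, Lemma~\ref{lem:calculus}(b,c) gives $\|W-W\Pi\|_I\lesssim\chi^2/k$. Next,
\[
 W\Pi=\sum_{u,v,x,y}h(u)h(v)P(x)P(y)\,T_{uy}T_{xv}S^\xi ,
\]
which we split into three terms by~\eqref{eq:taylor}. The constant term is $[h\otimes P][P\otimes h]$, of seminorm $O(\chi^2/k)$. The remainder term has seminorm at most $H\sigma(S)^2\lesssim H/K$.

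For the linear term, put $\alpha=(u,y)$, $\alpha'=(x,v)$, and $\omega(\alpha,\alpha'):=\xi\,h(u)h(v)P(x)P(y)$. Since $h$ sums to zero, $\omega$ sums to $\ov(h\otimes h)$. The linear term is therefore
\[
 \ov(h\otimes h)(S-1)+(S-1)\Bigl(\sum_{\alpha'}T_{\alpha'}[\omega(\cdot,\alpha')]+\sum_\alpha[\omega(\alpha,\cdot)]\Bigr).
\]
Using $|\xi|\le|v_1-y_1|$ and then Cauchy--Schwarz,
\[
 \sum_{\alpha'}|\omega(\cdot,\alpha')|_I\le\frac\chi{\sqrt k}\sum_v|h(v)|\Bigl(\sum_yP(y)(v_1-y_1)^2\Bigr)^{1/2}\le\chi\sqrt{H/k}.
\]
The sum over $\alpha$ is bounded in the same way, using $|\xi|\le|u_1-x_1|$. Altogether, by~\eqref{eq:S},
\[
 \|kW-\Gamma'(S-1)\|_I\lesssim\chi^2+\chi\sqrt{kH/K}+kH/K\lesssim\beta^2\lambda_0+\zeta\lesssim\sqrt{c_1}.\qedhere
\]
\end{proof}

\begin{lemma}[Moving the baseline]\label{lem:hard}
There is $\Gamma\gtrsim\rho$ such that $\bigl\|[w]-\Gamma(S-1)\bigr\|_I\lesssim1$.
\end{lemma}
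\begin{proof}
We identify a table $x(j,l)$ indexed by integers with the table $x(|u|,|v|)b(u)b(v)$ indexed by types. Thus $w(j,l)=K\int P_\lambda(j)P_\lambda(l)\,\nu(d\lambda)$. Let $d(j):=\sum_lw(j,l)$ and $\varrho:=1+1/(4a)$. The measure $\nu$ was chosen for the following properties, proved at the end of the section.
\begin{claim}\label{claim:nu}
We have $\sum_jd(j)^2\varrho^{2j}\lesssim K/a$, $\ |w(j,l)|\lesssim K^{3/4}\varrho^{-j-l}$, and $\ov(w)\gtrsim\rho$.
\end{claim}

\emph{Truncation.} Let $M:=\lceil a^3\rceil$. Let $w^*$ be the restriction of $w$ to $0\le j,l\le M$, and $d^*$ its vector of row sums. As $\varrho^{-M}\le e^{-a^2/5}$, the claim gives $\sum_{j,l}(1+j)|w-w^*|(j,l)\le1/K$ for large $K$.

\emph{Removing the margins.} Let $Q(j,l):=K\int P_\lambda(j)P_\lambda(l)\,\pi_0(d\lambda)$ for $0\le j,l\le M$. This matrix is positive semidefinite, and $Q\le I$ entrywise. Let $D$ be the diagonal matrix of its row sums $D_j$. For $\lambda\in[j,j+\sqrt{j+1}]$ we have $P_\lambda(j)\gtrsim(j+1)^{-1/2}$ and $\Pr[\Poi(\lambda)\le j]\gtrsim1$, and also $P_\lambda(j-1)\ge P_\lambda(j)/3$ if $j\ge1$. Integrating over this interval gives
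\begin{equation}\label{eq:Q}
 D_j\gtrsim\frac Ka\Bigl(1+\frac ja\Bigr)^{-3}\quad(0\le j\le M),\qquad
 Q(j,j),\,Q(j-1,j)\ge\frac K{a^{O(1)}}\quad(1\le j\le M).
\end{equation}
Solve $(D+Q)z=d^*$, and put $\tilde w(j,l):=Q(j,l)(z_j+z_l)$. This table has the same row and column sums as $w^*$. Moreover,
\[
 \sum_{j,l}\frac{\tilde w(j,l)^2}{Q(j,l)}=2z^\top(D+Q)z=2(d^*)^\top(D+Q)^{-1}d^*\le2\sum_j\frac{d^*(j)^2}{D_j}\lesssim1,
\]
by~\eqref{eq:Q}, the claim, and $(1+j/a)^3\lesssim\varrho^{2j}$. Hence $\|[\tilde w]\|_I\lesssim1$, and $\|\tilde w\|_1\lesssim\sqrt K$ by Cauchy--Schwarz. The table $w^\circ:=w^*-\tilde w$ has zero margins and $\|w^\circ\|_1\lesssim a^2K^{3/4}$. We take
\[
 \Gamma:=\ov(w^\circ)=\ov(w)+O(M\sqrt K)\gtrsim\rho,
\]
where the last step uses $\theta<1/2$. It remains to bound $\|[w^\circ]-\Gamma(S-1)\|_I$.

\emph{A table with zero margins.} Let $u^j$ maximize $b$ among the types of size $j$, so that $b(u^j)\ge1/(j+1)$. If $1\le|u|=j\le M$, then
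\[
 A_u=A_{u^{j-1}}\,T_{u,u^j}\,T_{u^{j-1},u^j}^{-1}\,S^i\qquad\text{for some }|i|\le M .
\]
By~\eqref{eq:S} and~\eqref{eq:Q}, $\sigma(A_u)\le\sigma(A_{u^{j-1}})+a^{O(1)}/\sqrt{Kb(u)}$. Iterating at most $M$ times, down to $A_0=1$, gives $\sigma(A_u)\le a^{O(1)}/\sqrt{Kb(u)}$. The same holds for $A'_u$. Now let $i:=u_1\wedge v_1$, and expand
\begin{align*}
 T_{uv}-1&=(A_u-1)+(A'_v-1)+i(S-1)+E_{uv},\\
 E_{uv}&:=(A_u-1)(A'_v-1)+(A_uA'_v-1)(S^i-1)+R_i\,(S-1)^2 .
\end{align*}
Lemma~\ref{lem:calculus}(b) gives $\|E_{uv}\|_I\le a^{O(1)}/(K\sqrt{b(u)b(v)})$ for $|u|,|v|\le M$. Sum the expansion against $w^\circ$. The first two terms vanish because the margins do, and the third gives $\Gamma(S-1)$. There are at most $M+1$ types of each size, so
\[
 \|[w^\circ]-\Gamma(S-1)\|_I\le\frac{a^{O(1)}}K(M+1)^2\|w^\circ\|_1\le a^{O(1)}K^{-1/4}\lesssim1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
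Only (iii) is left. Choose $\tau:=2\Gamma'/\Gamma=O(c_1)$, which lies in $[0,1]$ for small $c_1$. The multiples of $S-1$ arising from~\eqref{eq:difference} then cancel. By Lemmas~\ref{lem:calculus}(a), \ref{lem:light}, and~\ref{lem:hard},
\[
 \|e^{[I_1]}-e^{[I_0]}\|_1\le\tau\|[w]-\Gamma(S-1)\|_I+2\|k[h\otimes h]-\Gamma'(S-1)\|_I\lesssim\sqrt{c_1}.
\]
The implicit constant does not depend on $c_1$, so it suffices to take $c_1$ small.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:nu}]
By Fact~\ref{fact:special}(a), for $\Re s>-1/a$,
\[
 F(s):=\int e^{-s\lambda}\,\nu(d\lambda)=a^{-1/2}ze^{-az},\qquad z:=\frac1{s+1/a}.
\]
Let $t\in\{1,2\}$ and $|s-t|\le t\varrho$. Then $s+1/a$ lies in the disc with diameter $[\frac1{2a},2t+\frac3{2a}]$. So $z$ lies in the disc with diameter $[z_0,2a]$, where $z_0:=(2t+\frac3{2a})^{-1}\ge\frac1{2t}-\frac1a$. In that disc $|z-z_0|^2\le2a(\Re z-z_0)$, and therefore
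\[
 |F(s)|\le a^{-1/2}e^{-az_0}\bigl(z_0+|z-z_0|\bigr)e^{-|z-z_0|^2/2}\lesssim a^{-1/2}K^{-1/(2t)} .
\]
The generating functions of $d$ and $w$ are
\[
 \sum_jd(j)x^j=KF(1-x),\qquad\sum_{j,l}w(j,l)x^jy^l=KF(2-x-y).
\]
Parseval's identity on $|x|=\varrho$, with $t=1$, gives the first bound. Cauchy's estimate on $|x|=|y|=\varrho$, with $t=2$, gives the second.

For the third, $\E[U\wedge U']=\lambda/(1+\gamma)-f(\lambda)/2$, so Lemma~\ref{lem:formula} gives
\[
 \frac{\ov(w)}K=-\frac{F'(0)}{1+\gamma}+\frac1{2\pi}\int_0^\infty\Bigl(F\Bigl(\frac1{\theta(1+x^2)}\Bigr)-F(0)\Bigr)dx .
\]
Both $F(0)$ and $|F'(0)|$ are at most $a^4e^{-a^2}$. For $s\in[0,4]$ we have $z\ge1/5\ge1/a$, so $F$ is increasing there and the integrand is nonnegative. For $x\le a^{-1/2}$ we have $z\le\theta(1+1/a)$, so the integrand is $\Omega(a^{-1/2}e^{-\theta a})$. Hence $\ov(w)\gtrsim Ke^{-\theta a}/a=\rho$.
\end{proof}

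\section{How to finish: fixed sample sizes and small error}\label{sec:finish}

We now prove Theorem~\ref{thm:main}, and return to its notation.

\paragraph{The tester.} Consider
\begin{equation}\label{eq:tester}
 \hat Z:=2\|X-Y\|_1-\hat B(\Phi)-\hat B(\Psi).
\end{equation}
By McDiarmid's inequality, $\|X-Y\|_1$ is within $O(\sqrt{nr})$ of its mean except with probability $\delta/5$. Together with Proposition~\ref{prop:estimate}, this gives $|\hat Z-n\E Z|=O(R)$ with probability at least $1-\delta$. By Theorem~\ref{thm:known}(a), rejecting when $\hat Z>c_0G/2$ succeeds if $G\ge CR$.

\paragraph{The lower bound: parameters.} Suppose $G\le cR$ and $\eps\le c$. We will choose a small constant $\eta$, and then $c$ small in terms of $\eta$. By Theorem~\ref{thm:known}(b) we may assume $G>c_0\sqrt{nr}$. Combining this with $G\le cn$ and $G\le cR$ gives, for $c\le c_0/2$,
\[
 \frac{c_0}c\le\sqrt{\frac nr}\le\frac{2c}{c_0}\rho(K),\qquad G\le2cr\rho(K).
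\]
In particular $K$ is as large as we wish, so $K\le k/r$ and $K\log K\le n/r$. The minimum defining $G$ is not attained at its first term. If it were, we would have $\eps\ge\sqrt{k/n}$ and $G\ge\sqrt{nk}\ge rK\ge r\rho(K)$. Since $\rho(\eta K)\ge\eta\rho(K)$, Proposition~\ref{prop:core} therefore applies, for $c$ small, to the parameters
\[
 n_0:=\eta n/r,\qquad k_0:=\eta k/r,\qquad \eta K,\qquad\beta:=5\eps/\eta .
\]

\paragraph{The lower bound: independent blocks.} Under either hypothesis, draw $r$ independent lists together with their cells. For a constant $C_2$ independent of $\eta$, call such a block \emph{good} if:
\begin{itemize}
\item its length is at most $C_2k_0$, and $\sum_i(\lambda_i+\mu_i)\le C_2n_0$;
\item under the alternative, $\sum_i|\lambda_i-\mu_i|\ge\beta n_0$;
\item each of its four total counts is within $C_2\sqrt{n_0}$ of its mean given the list.
\end{itemize}
By the inequalities of Markov and Chebyshev, a block is good with probability at least $0.95$ if $C_2$ is large. The two laws of its summary, restricted to good blocks, thus have a common component of mass at least $0.8$. For the $r$ summaries together, the common mass is at least $0.8^r$.

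When all lists satisfy the first two conditions, concatenate them and set $p_i:=\lambda_i/m$ and $q_i:=\mu_i/m$. For small $\eta$ this uses at most $k/2$ elements, and at most half of each distribution's mass. Put the remaining mass on one extra element. The null has $p=q$, and the alternative has $\dtv(p,q)\ge r\beta n_0/(2m)>\eps$.

\paragraph{The lower bound: removing Poissonization.} Fix such lists, and consider one of the nonempty samples, of size $N\in\{n,\gamma n\}$. Let $\Lambda\le N/2$ be its expected number of points on listed elements. A multinomial histogram is a Poisson histogram conditioned on its total. So for any histogram on the listed elements with total $s\le N$, its multinomial probability divided by its Poisson probability is
\[
 \frac{P_{N-\Lambda}(N-s)}{P_N(N)}\ge\exp\Bigl(-\frac{(s-\Lambda)^2}{N-\Lambda}\Bigr),
\]
by Fact~\ref{fact:poisson}. If all blocks are good, then $|s-\Lambda|\le C_2\sqrt{\eta nr}$. As $r\le n$, this implies $s\le N$ for small $\eta$. The product of the ratios over the samples is then at least $e^{-O(\eta r)}\ge0.9^r$, again for small $\eta$.

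Finally, the tester's input is a fixed function of the $r$ summaries. Indeed, the sample sizes determine the counts of the extra element, $k$ determines the number of unseen elements, and $\|X-Y\|_1=2n-2\sum_iX_i\wedge Y_i$. The two error probabilities of any $\gamma$-calibrated tester therefore sum to at least $0.9^r\cdot0.8^r=0.72^r$. This exceeds $2\delta$, since $2\delta\le2/3$ when $r=1$ and $2\delta\le2e^{-r}$ when $r\ge2$. Theorem~\ref{thm:main} follows.\qed

\section{Bonus: how different would a replicate be?}\label{sec:bonus}

The normalized baseline $B_n(p)/(2n)$ is the expected total variation distance between the empirical distributions of two independent runs of the same experiment. Given both runs, it can be estimated to within $O(n^{-1/2})$. Given less, the error is polynomially larger, whatever the estimator.

\begin{corollary}\label{cor:replicate}
Fix $\gamma\in[0,1)$, and let $k\ge n$ with $n$ large. The smallest error with which $B_n(p)/(2n)$ can be estimated from $(1+\gamma)n$ samples, with probability at least $0.9$ for every $p$ on $[k]$, is
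\[
 \Theta\bigl(n^{-(1+\gamma)/4}(\log n)^{-(7-\gamma)/4}\bigr).
\]
\end{corollary}
\begin{proof}
Take $\delta=1/3$. Then $r=1$, $K\asymp n/\log n$, and the stated rate is $\Theta(R/n)$. Proposition~\ref{prop:estimate} gives the upper bound.

For the lower bound it suffices to treat $k=n$. Suppose an estimator of $B_n(p)$ has error at most $E$ with probability $0.9$. Given only the profile, we can assign uniformly random distinct labels and a uniformly random order. This simulates a sample from a random relabeling of $p$, which has the same baseline. The estimator can therefore serve as $\hat B$ in~\eqref{eq:tester}, and it yields a $\gamma$-calibrated tester with error probability $1/3$ whenever $G\ge C'(E+\sqrt n)$, for a constant $C'$. Choose $\eps$ so that $G=n\eps^2=cR$; then $\eps\le c$ for large $n$. Theorem~\ref{thm:main} forces $E+\sqrt n\gtrsim R$. Since $\sqrt n=o(R)$, we get $E\gtrsim R$.
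\end{proof}

\end{document}
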